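# Convexity-Preserving Approximation on Convex Bodies: Three Planes Suffice in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** A fitted piecewise linear function is often required to be convex, or is penalized for bending. Under such requirements the hinging hyperplanes model fails to be optimal in every dimension $d\ge2$. The enhanced model, made of signed sums of maxima of three affine functions, represents all continuous piecewise linear functions only when $d\le2$. It is shown that on a compact convex domain this model nevertheless reaches the optimal value in every dimension. Every continuous convex function is a uniform limit of convex enhanced sums. More generally, if a convex cone constraint on the Hessian allows an open set of crease directions, then every continuous piecewise linear function obeying it is a uniform limit of enhanced sums obeying it, with convergence of the total bending. For a $C^{3d+3}$ function with positive definite Hessian, the best convex approximation with $N$ terms has error of exact order $N^{-2}$, with constants depending on the function and the domain. A maximum of $N$ affine functions gives only $N^{-2/d}$. For all 1-Lipschitz convex functions on the unit ball, $C_d\varepsilon^{-O(d)}$ terms give accuracy $\varepsilon$, and the exponent must grow linearly in $d$.

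**Key words** Piecewise linear, hinging hyperplanes, shape-preserving approximation, convex function, Hessian–Schatten variation

## 1 Introduction

An expansion in basis functions is judged by the best fit that it can give. In applications the fit is seldom free. A cost function must remain convex, a characteristic must remain monotone, or a roughness penalty is added to the error. A family that is dense among continuous functions may then miss the optimum, however many terms are used.

Among piecewise linear (PWL) expansions, Breiman's hinging hyperplanes model [1] uses maxima of two affine functions. Li, Wang and Wang [2] added basis functions made of three planes, which give all continuous PWL functions of two variables. They regarded complete representation as the route to optimum approximation and pointed to higher dimensions as the next step. In $R^d$, complete representation is possible with $d+1$ planes per term [3] and impossible with fewer [4, 5]. The recent representations by two hidden ReLU layers [6, 7] reduce the depth, but not this number.

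The known results on constrained approximation also suggest that the number of planes must grow with $d$. A convex hinge sum can be written with nonnegative coefficients [8], and nonnegative sums of simpler convex functions cannot approach the support function of a simplex [9, 10]. Signed integrals of support functions of triangles give a dense class of convex bodies [11, §3.5], but their finite discretizations need not be convex. Meshes with a fixed finite set of crease directions also fail to approximate all convex functions convexly [12]. For the bending penalty, density of PWL functions was proved in the plane by Ambrosio, Aziznejad, Brena and Unser [13], and in all dimensions by Ambrosio, Brena and Conti [14], using adapted triangulations.

This paper proves that three planes suffice on every compact convex domain with interior. The enhanced model has the same optimal value as the class of all continuous PWL functions, with or without the bending penalty. This holds under convexity and under every other shape constraint that is *regular* in the sense of Definition 1. In particular, the density theorem of [14, Theorem 2.4] already holds for three-plane sums. Rates are obtained in the convex case.

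## 2 Deficiency of the Hinging Hyperplanes Model under Constraints

Throughout, $d\ge2$, and $K\subset R^d$ is compact and convex with $0\in\operatorname{int}K$. Norms of functions are uniform norms on $K$. PWL functions are continuous and have finitely many pieces. An *enhanced sum* with $N$ terms is

$$F=l_0+\sum_{j=1}^N\gamma_j\max(l_{j1},l_{j2},l_{j3}),\qquad \gamma_j\in R, \tag{1}$$

where all the $l$'s are affine. It is a *hinge sum* if $l_{j3}=l_{j2}$ for all $j$. The seven kinds of basis functions in [2] span the same class as (1).

The distributional Hessian of a PWL function is carried by its creases. On each crease it is a constant rank-one matrix times surface measure. Let $J(f)$ be the total variation of $D^2f$ on $\operatorname{int}K$ in the trace norm. This is the Hessian–Schatten variation of [13, 14], and it is lower semicontinuous under $L^1$ convergence. For a PWL function it is the total bending: the sum of the crease areas times the lengths of the gradient jumps.

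**Definition 1.** Let $G\subset R^d$ be a closed convex set with interior, and let $\Gamma$ be a closed convex cone of symmetric matrices. A function $f\in C(K)$ has *shape* $(G,\Gamma)$ if its mollifications have gradient in $G$ and Hessian in $\Gamma$ wherever they are defined. The shape is *regular* if, for a fixed sign $\sigma$, the cone contains $\sigma\nu\nu^{\rm T}$ for all $\nu$ in some open ball. The closed convex cone generated by the rank-one matrices in $\Gamma$ is denoted by $\Gamma_1$.

Convexity, concavity, monotonicity, a positive Lipschitz bound, supermodularity and directional convexity are regular shapes. So is the absence of any constraint. For convexity, $\Gamma_1=\Gamma$.

Let $M(x)=\max(0,x_1,\dots,x_d)$. The first part of the next statement is a local form of Shephard's obstruction [9].

**Proposition 1.** The function $M$ has positive distance from the convex hinge sums, and from all nonnegative combinations of maxima of at most $d$ affine functions. Moreover, no sequence of hinge sums satisfies both $\|F_j-M\|\to0$ and $J(F_j)\to J(M)$.

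For the enhanced model, some restriction on the shape is needed.

**Proposition 2.** Let $d\ge3$, and let $\Gamma$ be generated by the matrices $\nu\nu^{\rm T}$ with $\nu\in W=\{e_i\}\cup\{e_i-e_j:i<j\}$. Then $M$ has shape $(R^d,\Gamma)$, but it is not a uniform limit of enhanced sums of this shape.

All proofs are collected in the Appendix.

## 3 Enhanced Model in Any Dimension

Write $t_+=\max(t,0)$. The function used in [2] to exhibit the deficiency of hinges satisfies

$$(t-|s|)_+=(s+t_+)_+-2s_++(s-t_+)_+ .$$

It switches on a combination of hinges in a half-space and makes no crease on the boundary of that half-space. We use the four-term version of this identity. For distinct rationals $t_0,\dots,t_3$, put $c_i=\prod_{j\ne i}(t_i-t_j)^{-1}$. Then

$$\sum_ic_it_i^k=0\quad(k=0,1,2),\qquad \sum_ic_i(n+t_i\xi)(n+t_i\xi)^{\rm T}=0. \tag{2}$$

Repeated periodically, $\sum_ic_i(s+t_it_+)_+$ gives a very small function that moves bending among four crease directions. The main task is to show that these planar moves generate, approximately, every redistribution of bending in $R^d$. The device of writing a matrix field in rank-one parts and realizing them by fine corrugations goes back to Nash [15].

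**Definition 2.** For a rational line $\ell=\mathbb Q\nu$, where $0\neq\nu\in R^d$, put $\Pi_\ell=\nu\nu^{\rm T}/|\nu|^2$. A *weight* is a family $w=(w_\ell)$ in $C(K)$ with $\|w\|=\sum_\ell\|w_\ell\|<\infty$. Put $\mathcal Hw=\sum_\ell w_\ell\Pi_\ell$.

The weight with the single entry $|\nu|^2u$ at $\mathbb Q\nu$ is written $u[\nu]$, and $[0]=0$. Thus $[\lambda\nu]=\lambda^2[\nu]$ for rational $\lambda$. A *ridge weight* is a finite sum of weights $u(\nu\cdot x)[\nu]$ with $u\in C(R)$. An *exchange* is a weight

$$u(\xi\cdot x)\sum_{i=0}^3c_i[n+t_i\xi],\qquad u\in C(R). \tag{3}$$

A weight is *over* a set $V$ if all vectors in its brackets belong to $V$.

By (2), $\mathcal H$ annihilates every exchange. If $n$ and $\xi$ are linearly dependent, the exchange is a ridge weight and is called *degenerate*. By shifting $n$ and rescaling $\xi$, the $t_i$ can always be made nonnegative integers.

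The first lemma is a relative of Fréchet's functional equation and of the classical fact that Killing tensors on flat space are polynomial.

**Lemma 1.** Let $\mathbb F$ be $\mathbb Q$ or $R$. Let $V\subset\mathbb F^d$ be closed under rational multiples and contain $B\cap\mathbb F^d$ for an open ball $B$. Let $\varphi:R^d\times V\to R$ be a homogeneous polynomial of degree $m$ in its first argument, with $\varphi(\xi,\lambda\nu)=\lambda^2\varphi(\xi,\nu)$ for rational $\lambda$. If $\mathbb F=R$, assume that each $\varphi(\xi,\cdot)$ is bounded on $B$. Suppose that

$$\sum_ic_i\varphi(\xi,n+t_i\xi)=0 \tag{4}$$

whenever $n,\xi\in\mathbb F^d$, $\xi_d\ne0$, and the $t_i$ are distinct rationals with $n+t_i\xi\in V$. Then each $\varphi(\xi,\cdot)$ is the restriction of a quadratic form.

A constant combination $\mathcal R=\sum a_k[\nu_k]$ with $\sum a_k\nu_k\nu_k^{\rm T}=0$ is called a *relation*.

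**Lemma 2.** (i) Let $V\subset R^d$ be closed under rational multiples and contain an open ball. Every weight $w$ over $V$ with $\mathcal Hw=0$ is a norm limit of finite sums of exchanges over $V$.

(ii) Let $\mathcal R$ be a relation among vectors of $\mathbb Z^r\times\{0\}$. There are finitely many real numbers $\alpha_a$ and four-term relations $E_a=\sum_ic_{ai}[n_a+t_{ai}\xi_a]$, with $n_a$ and $\xi_a=(p_a,1)$ in $\mathbb Q^{r+1}$, such that

$$\pi(s)\mathcal R=\sum_a\alpha_a\pi(s+p_a\cdot y)E_a \tag{5}$$

for all $(y,s)\in R^{r+1}$ and all polynomials $\pi$ of degree at most two.

To turn weights into functions, fix a finitely generated additive group $\Lambda\subset R^d$. If $\ell\cap\Lambda\ne\{0\}$, write $\ell\cap\Lambda=\mathbb Z\nu_\ell$ and put

$$\mu_\ell^h=h\sum_{j\in\mathbb Z}\delta(\nu_\ell\cdot x-jh),\qquad h>0,$$

where $\delta$ is the Dirac distribution. By Riemann sums, $\int_{\operatorname{int}K}u\,d\mu^h_\ell\to\int_Ku\,dx$ as $h\to0$, for $u\in C(K)$.

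We say that $F$ *realizes* a finitely supported weight $w$ with mesh $h$ if

$$D^2F=\sum_\ell v_\ell\Pi_\ell\,\mu_\ell^h\quad\text{on }\operatorname{int}K,$$

where the sum is finite and the $v_\ell$ are bounded. The *defect* is $\sum_\ell\sup|v_\ell-w_\ell|$.

**Lemma 3.** Let $\beta>0$. The following hold for all small $h$, with constants independent of $h$.

(i) If $g\in C^2(R)$ and $0\ne\nu\in\Lambda$, then a hinge sum $F$ with $O(1/h)$ terms realizes $g''(\nu\cdot x)[\nu]$ with defect at most $\beta$. The difference $F-g(\nu\cdot x)$ is $O(h^2)$ and has gradient $O(h)$. For quadratic $g$ the defect is zero.

(ii) If $n,\xi\in\Lambda$ are linearly independent and the $t_i$ are nonnegative integers, then an enhanced sum with $O(1/h)$ terms realizes (3) with defect at most $\beta$. This sum is $O(h^2)$ and has gradient $O(h)$.

For a symmetric matrix $S$, let $\kappa(S)$ be the infimum of $\sum|\operatorname{tr}S_i|$ over all finite decompositions $S=\sum S_i$ into rank-one matrices of $\Gamma$. This function is sublinear. It is finite, and hence continuous, on $\operatorname{int}\Gamma_1$.

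**Lemma 4.** Let $\Gamma$ be regular with $\sigma=1$, and let $V=\{\nu:\nu\nu^{\rm T}\in\Gamma\cup-\Gamma\}$. Let $p$ be a finite sum of functions $g(\nu\cdot x)$ with $g\in C^2(R)$ and $\nu\in V$. Suppose that $D^2p\in\operatorname{int}\Gamma_1$ on $K$. For each $\varepsilon>0$ there are enhanced sums $F_h$ of shape $(R^d,\Gamma)$, with $O(1/h)$ terms, such that

$$\|F_h-p\|=O(h^2),\quad\|\nabla F_h-\nabla p\|=O(h),\quad\limsup_{h\to0}J(F_h)\le\int_K\kappa(D^2p)\,dx+\varepsilon .$$

These lemmas lead to the main result.

**Theorem 1.** Let $(G,\Gamma)$ be a regular shape and let $f\in C(K)$. The following are equivalent.

(a) $f$ is a uniform limit of PWL functions of shape $(G,\Gamma)$.

(b) $f$ has shape $(G,\Gamma_1)$.

(c) $f$ is a uniform limit of enhanced sums $F_j$ of shape $(G,\Gamma)$.

In (c) one can also require $J(F_j)\to J(f)$ if $f$ is PWL. The same is true if $J(f)<\infty$ and $\Gamma$ consists of all symmetric, or all positive semidefinite, matrices. Finally, every $f\in L^1(K)$ with $J(f)<\infty$ is an $L^1$ limit of enhanced sums with $J(F_j)\to J(f)$.

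The following is an immediate consequence.

**Corollary.** Let $\mathcal E$ be a continuous functional on $C(K)$, let $\lambda\ge0$, and fix a regular shape. The infimum of $\mathcal E(F)+\lambda J(F)$ over the enhanced sums of this shape equals its infimum over all PWL functions of this shape.

By Proposition 1, this fails for hinge sums in every dimension $d\ge2$. Thus three is the least number of planes per term for which the Corollary holds.

## 4 Comparison with the Same Number of Parameters

In the convex case, the approximants can be made convex on the whole space.

**Lemma 5.** Let $K'$ be compact and convex with $K\subset\operatorname{int}K'$. An enhanced sum with $N$ terms that is convex on $K'$ agrees on $K$ with an enhanced sum that is convex on $R^d$ and has at most $C(K,K')N$ terms.

**Theorem 2.** Let $f$ be $C^{3d+3}$ near $K$, with $D^2f$ positive definite on $K$. There are $c,C>0$, depending on $f$ and $K$, with the following properties. For every $N\ge1$, some enhanced sum with at most $N$ terms is convex on $R^d$ and satisfies $\|f-F\|\le CN^{-2}$. Every enhanced sum with $N$ terms, convex or not, satisfies $\|f-F\|\ge cN^{-2}$.

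For these functions the convexity constraint therefore costs nothing in the order of approximation. The next result needs no smoothness.

**Theorem 3.** Let $K$ be the unit ball. There is an absolute constant $A$ such that, for $0<\varepsilon\le1/2$, every 1-Lipschitz convex function on $K$ is within $\varepsilon$ of an enhanced sum that is convex on $R^d$ and has at most $C_d\varepsilon^{-Ad}$ terms. For small $\varepsilon$, some such function needs at least $c_d\varepsilon^{-d/2}/\log(1/\varepsilon)$ terms.

Table 1 compares four convex models, each with $O(N)$ parameters for fixed $d$.

**Table 1. Convex approximation on $K\subset R^d$, $d\ge2$**

| Model | Dense in the convex functions | Error for $f$ as in Theorem 2 |
|---|---|---|
| Convex sums of $N$ hinges | no | need not tend to $0$ |
| Nonnegative sums of $N$ maxima of at most $d$ planes | no | need not tend to $0$ |
| One maximum of $N$ planes | yes | $\asymp N^{-2/d}$ |
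| Convex enhanced sums with $N$ terms | yes | $\asymp N^{-2}$ |

The first two rows follow from Proposition 1, applied to a strongly convex polynomial near $M$. The third row is classical. Tangent planes on a grid give the upper bound, and a plane can stay within $\varepsilon$ of $f$ only on convex sets of diameter $O(\sqrt\varepsilon)$. The second row also shows that negative coefficients in (1) are indispensable when $d\ge3$.

## 5 Conclusion

Exact representation in $R^d$ needs $d+1$ planes per term. Optimum approximation on a convex body, under a regular shape constraint and a bending penalty, needs exactly three. The enhancement designed for the plane therefore removes this deficiency of the hinging hyperplanes model in every dimension. The results concern the existence of approximants. They do not assert that a hinge-finding iteration will locate them, and the sharp exponent in Theorem 3 is not determined.

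## Appendix

**Proof of Proposition 1.** For small $r>0$, the simplex $X$ with vertices $r(1,\dots,1),-re_1,\dots,-re_d$ lies in $\operatorname{int}K$. Joining its facets to $0$ gives simplices $X_0,\dots,X_d$, and $M$ is linear on each. The continuous functions that are affine on every $X_k$ form a space of dimension $d+2$. Hence the nodal interpolant of $g\in C(K)$ has the form $Ig=\text{affine}+a(g)M$.

Let $b(g)$ be the sum of the values of $Ig-g$ at the barycenters of the $X_k$. The functionals $a$ and $b$ are linear and continuous and vanish on affine functions. Also $a(M)=1$ and $b(M)=0$.

If $g$ is convex, then $Ig-g$ is concave and nonnegative on each $X_k$. Therefore $0\le Ig-g\le(d+1)b(g)$ on $X$. A maximum $g$ of at most $d$ affine functions is affine along some direction $v$. Take $|v|$ fixed and small, and form the second difference at $0$. This gives

$$a(g)\,\bigl(M(v)+M(-v)\bigr)\le4(d+1)b(g).$$

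Since $M(v)+M(-v)\ge|v|/\sqrt d$, we get $a(g)\le Cb(g)$. This inequality passes to nonnegative combinations and their limits, and $M$ violates it.

In a hinge sum, merge hinges with the same hyperplane, and absorb those that miss $\operatorname{int}K$ into the affine term. A convex hinge sum then has nonnegative coefficients, so it is covered by this argument.

Finally, suppose that hinge sums satisfy $F_j\to M$ and $J(F_j)\to J(M)$. After merging, write $F_j=F_j^+-F_j^-$ with convex hinge sums on distinct hyperplanes. Then $J(F_j)=J(F_j^+)+J(F_j^-)$. Testing $\Delta F_j\le\Delta F_j^+$ against cutoff functions gives $\liminf J(F_j^+)\ge J(M)$. Hence $J(F_j^-)\to0$.

A hyperplane meeting $X$ cuts $K$ in an area bounded below. Thus $F_j^-$ is affine plus $o(1)$ on $X$. It follows that $a(F_j^+)\to1$ and $b(F_j^+)\to0$, a contradiction. □

**Proof of Proposition 2.** The function $M$ is convex and its crease normals belong to $W$, so it has the stated shape. Every rank-one matrix in $\Gamma$ is a multiple of a generator. Thus an enhanced sum $F$ of this shape has all its crease normals in $W$.

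If the three functions in a term agree exactly on a flat of codimension two meeting $\operatorname{int}K$, call this flat the *axis* of the term. A term without an axis is a hinge sum on $K$. Every term is locally a hinge sum away from its axis.

Near a generic point of an axis $Z$, the function $F$ therefore agrees with a function $F_Z$ made of the terms with axis $Z$, some hinges through $Z$, and an affine function. Every crease of $F_Z$ reaches that point, so its normals belong to $W$. They are also orthogonal to $Z$. Hence $F_Z$ depends, up to an affine function, on at most two forms $\nu\cdot x$ with $\nu\in W$. The remainder $F-\sum_ZF_Z$ is a hinge sum on $K$ with normals in $W$.

For each pair in $W$ choose $v\ne0$ orthogonal to both vectors, and let $\mathcal D$ be the product of these derivatives $\partial_v$. Then $\mathcal DF=0$ on $\operatorname{int}K$, and the same holds for uniform limits. However, $\partial_1\cdots\partial_d(\partial_1+\dots+\partial_d)M$ is plus or minus the point mass at $0$. So $\mathcal DM\ne0$. □

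**Proof of Lemma 1.** All points and steps in the second argument are taken in $\mathbb F^d$. Choose a closed parallelepiped $Y\subset B$ with rational vertices and edges parallel to $e_d$ and $e_d+e_i$, $i<d$. Let $T_\zeta$ denote translation of the second argument, and let $\Delta_\zeta=T_\zeta-I$. By (4) with $t_i=i$ and by homogeneity,

$$\Delta_\zeta^3\varphi(\lambda\zeta,\cdot)=0\qquad(\lambda\in R,\ \zeta_d\ne0)$$

as long as the points involved stay in $B$.

Let $\xi,\eta\in\mathbb F^d$ be small, with positive last coordinates, and put $\psi=\varphi(\xi,\cdot)$. Each $\Delta^3_{-k\xi}$, $0\le k\le m$, annihilates $\psi$ near $Y$. So does $\prod_{k=0}^m\Delta^3_{\eta+k\xi}$, because

$$m!\,\psi=\sum_{k=0}^m(-1)^{m-k}\binom mk\varphi(\eta+k\xi,\cdot).$$

Now expand

$$\Delta_\eta^{5m+5}=\prod_{k=0}^m\left(\Delta_{\eta+k\xi}+T_{\eta+k\xi}\Delta_{-k\xi}\right)^5.$$

Each term contains $\Delta^3_{-k\xi}$ for some $k$, or contains $\Delta^3_{\eta+k\xi}$ for every $k$. Thus $\Delta_\eta^{5m+5}\psi=0$ on $Y$.

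Restrict $\psi$ to a segment of $Y$ parallel to an edge. On every fine arithmetic progression it agrees with a polynomial of degree below $5m+5$. By passing to common refinements, it agrees with one such polynomial on each set $s+\mathbb Qa$ in the segment.

If $\mathbb F=R$, these polynomials are bounded on the segment by $\sup_B|\psi|$, so their derivatives are uniformly bounded. Any two points lie in one set $s+\mathbb Qa$. Hence $\psi$ is Lipschitz on the segment and is a single polynomial there.

In both cases, Lagrange interpolation in each edge direction shows that $\psi$ is a polynomial on $Y\cap\mathbb F^d$. Rational homogeneity makes it a quadratic form.

Finitely many of the vectors $\xi$ used above determine all forms of degree $m$. Hence $\varphi=Q$ on $R^d\times(Y\cap\mathbb F^d)$, where $Q(\xi,\nu)$ is polynomial in $\xi$ and a quadratic form in $\nu$.

Let $\nu\in V$ be arbitrary. Choose $\xi\in\mathbb F^d$ with $\xi_d\ne0$ and $\nu+\xi\in\operatorname{int}Y$. Apply (4) with $n=\nu$, $t_0=0$ and $t_1,t_2,t_3$ near $1$. By (2), $Q$ satisfies the same equation, so $\varphi(\xi,\nu)=Q(\xi,\nu)$. These $\xi$ are dense in an open set, so equality holds for every $\xi$. □

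**Proof of Lemma 2.** (i) Let $\Phi$ be a bounded functional on the Banach space of weights over $V$ that vanishes on exchanges. For each $m$, the function $\varphi(\xi,\nu)=\Phi((\xi\cdot x)^m[\nu])$ satisfies Lemma 1 with $\mathbb F=R$.

Choose $\nu_k\in V$ such that the $\nu_k\nu_k^{\rm T}$ form a basis of the symmetric matrices. Write $\nu\nu^{\rm T}=\sum_kQ_k(\nu)\nu_k\nu_k^{\rm T}$. Lemma 1 gives

$$\Phi(u[\nu])=\sum_kQ_k(\nu)\Phi(u[\nu_k])$$

for $u=(\xi\cdot x)^m$. These functions span the polynomials, so the identity holds for all $u\in C(K)$. Consequently $\Phi(w)=\sum_k\Phi(u_k[\nu_k])$ whenever $\mathcal Hw=\sum_ku_k\nu_k\nu_k^{\rm T}$. Thus $\Phi$ vanishes on $\ker\mathcal H$, and the Hahn–Banach theorem proves (i).

(ii) Consider the vector space of finite sums $\sum q_\nu[\nu]$, where $\nu\in\mathbb Q^{r+1}$ and each $q_\nu$ is a quadratic form in $z=(y,s)$. Suppose that a linear functional vanishes on all elements $(\xi\cdot z)^2\sum_ic_i[n+t_i\xi]$ with rational $n,\xi$ and $\xi_{r+1}\neq0$. By Lemma 1 with $\mathbb F=\mathbb Q$ and $m=2$, it vanishes on $s^2\mathcal R$.

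Hence $s^2\mathcal R$ is a finite linear combination of these elements. Rescale each $\xi$ to have last coordinate $1$. This gives (5) for $\pi(s)=s^2$. Differentiating once and twice in $s$ gives the remaining cases. □

**Proof of Lemma 3.** (i) Rescale $g$ so that $\nu=\nu_\ell$, and interpolate $g$ linearly at $h\mathbb Z$. The slope jump at $jh$ is $h$ times the second difference quotient of $g$. This quotient differs from $g''(jh)$ by at most the oscillation of $g''$ on $[jh-h,jh+h]$. The assertions follow from this and the usual interpolation bounds.

(ii) Write $\nu_i=n+t_i\xi=k_i\nu_{\ell_i}$ with nonzero integers $k_i$, and put $L=|k_0k_1k_2k_3|$. Let $q$ be the PWL interpolant of $s^2/2$ at $Lh\mathbb Z$. Define

$$B_{a,\tau}(x)=\sum_ic_i\,q(s+t_it_+),\qquad s=n\cdot x-a,\quad t=\xi\cdot x-\tau .$$

On a bounded interval, $q$ is an affine function plus $O(1/h)$ hinges. The affine part cancels by (2), and

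$$(s-b+t_it_+)_+=\max(0,\ s-b,\ s-b+t_it).$$

So $B_{a,\tau}$ is, on $K$, an enhanced sum with $O(1/h)$ terms. By (2) it is unchanged when $q(s)$ is replaced by $q(s)-s^2/2$. It is therefore $O(L^2h^2)$ and has gradient $O(Lh)$.

The function vanishes for $t\le0$. By (2), it also vanishes near every point with $t=0$ and $s\notin Lh\mathbb Z$, since all four arguments then lie in one affine piece of $q$. The remaining points of $\{t=0\}$ have codimension two and carry no crease. Hence

$$D^2B_{a,\tau}=1_{\{\xi\cdot x>\tau\}}\sum_ic_i\nu_i\nu_i^{\rm T}\,Lh\sum_j\delta(\nu_i\cdot x-a-t_i\tau-jLh). \tag{6}$$

We next average so that the creases are distributed as in $\mu^h_{\ell_i}$. Fix $\tau$, and let $z$ be a uniformly distributed homomorphism $\Lambda\to\mathbb Z/L\mathbb Z$. Choose $a_z\in[0,Lh)$ and $\tau_z\in[\tau,\tau+Lh)$ congruent modulo $Lh$ to $hz(n)$ and $hz(\xi)$, respectively. Let $\bar B_\tau$ be the mean of $B_{a_z,\tau_z}$. At most $L^2$ different functions enter this mean.

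The hyperplanes of the $i$th family in (6) are now

$$\nu_{\ell_i}\cdot x=jh,\qquad j\equiv z(\nu_{\ell_i})\pmod{L/|k_i|}.$$

The vector $\nu_{\ell_i}$ is primitive in the free abelian group $\Lambda$, so $z(\nu_{\ell_i})$ is uniformly distributed. Each $j$ thus occurs with probability $|k_i|/L$. Rescaling the argument of $\delta$ contributes a factor $1/|k_i|$. Therefore

$$D^2\bar B_\tau=\sum_ic_i\theta_i\,\nu_i\nu_i^{\rm T}\mu^h_{\ell_i},$$

where $0\le\theta_i\le1$, with $\theta_i=0$ for $\xi\cdot x\le\tau$ and $\theta_i=1$ for $\xi\cdot x\ge\tau+Lh$.

Finally, take a finite grid $\tau_0<\tau_1<\cdots$ of spacing $\omega<1$ that starts at $\min_K\xi\cdot x-1$ and passes $\max_K\xi\cdot x$. Let $\varepsilon$ bound the oscillation of $u$ on its intervals. For $Lh<\omega$, put

$$F=u(\tau_0)\bar B_{\tau_0}+\sum_{r\ge1}\bigl(u(\tau_r)-u(\tau_{r-1})\bigr)\bar B_{\tau_r}.$$

Where $\tau_r<\xi\cdot x\le\tau_{r+1}$, the coefficient of $c_i\nu_i\nu_i^{\rm T}\mu^h_{\ell_i}$ in $D^2F$ lies between $u(\tau_{r-1})$ and $u(\tau_r)$. The defect is therefore at most $2\varepsilon\sum|c_i||\nu_i|^2$. It is at most $\beta$ for a sufficiently fine grid, chosen independently of $h$. □

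**Proof of Lemma 4.** By regularity, $\Gamma$ contains rank-one projections $P_1,\dots,P_{d'}$ that form a basis of the symmetric matrices. Put $P_*=\sum P_k$. Take $0<\eta<\varepsilon$ so small that, on $K$,

$$D^2p-2\eta P_*\in\operatorname{int}\Gamma_1,\qquad\kappa(D^2p-2\eta P_*)\le\kappa(D^2p)+\varepsilon .$$

For $y\in K$, decompose $D^2p(y)-2\eta P_*$ into rank-one matrices of $\Gamma$ with total norm at most $\kappa(D^2p(y))+2\varepsilon$. For $x$ near $y$, the coordinates of $D^2p(x)-D^2p(y)+\eta P_*$ in the basis $P_k$ lie in $(0,2\eta)$. Add these two decompositions and use a finite partition of unity. This gives a finitely supported weight $w$ over $V$ with

$$\mathcal Hw=D^2p-\eta P_*,\qquad w_\ell\Pi_\ell\in\Gamma,\qquad\sum_\ell|w_\ell|\le\kappa(D^2p)+(3+2d')\varepsilon. \tag{7}$$

Let $p_0=p-\eta x^{\rm T}P_*x/2$, and let $\rho$ be the ridge weight obtained by differentiating its ridge terms twice. Then $\mathcal H(w-\rho)=0$. Given $0<\beta<\varepsilon$, Lemma 2(i) approximates $w-\rho$ within $\beta$ by finitely many exchanges over $V$.

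Move the degenerate exchanges into $\rho$. Since $\mathcal H$ annihilates them, the corresponding sum of ridge functions changes only by an affine function on $K$, which we subtract. Give the other exchanges nonnegative integer nodes. Let $\Lambda$ be generated by all vectors that occur, including one on each line used by $w$ or by the $P_k$.

Lemma 3 now gives enhanced sums $F_h'$ with $O(1/h)$ terms that realize $w$ with defect at most $2\beta$. The difference $F_h'-p_0$ is $O(h^2)$ and has gradient $O(h)$.

It remains to correct the signs of the creases. Put $b_\ell=\sup|v_\ell-w_\ell|$, and choose $\sigma_\ell=\pm1$ with $\sigma_\ell\Pi_\ell\in\Gamma$. If $\beta$ was chosen small enough, then

$$\eta P_*-\sum_\ell\sigma_\ell b_\ell\Pi_\ell=\sum_k\eta_kP_k,\qquad0<\eta_k<2\eta .$$

Add to $F'_h$ the hinge sums of Lemma 3(i) for the quadratic forms with Hessians $\sigma_\ell b_\ell\Pi_\ell$ and $\eta_kP_k$. The result $F_h$ approximates $p$ as required, and

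$$D^2F_h=\sum_\ell\bigl\{w_\ell+(v_\ell-w_\ell+\sigma_\ell b_\ell)\bigr\}\Pi_\ell\mu^h_\ell+\sum_k\eta_kP_k\mu_k^h ,$$

where $\mu_k^h$ belongs to the line chosen for $P_k$. The expression in parentheses is zero or has sign $\sigma_\ell$. Every crease matrix therefore lies in $\Gamma$. Moreover,

$$\limsup_{h\to0}J(F_h)\le\int_K\sum_\ell|w_\ell|\,dx+(4\beta+2d'\eta)\operatorname{vol}K .$$

Use (7) and rescale $\varepsilon$. □

**Proof of Theorem 1.** The implication (c)⇒(a) is trivial. The crease matrices of a PWL function of shape $(G,\Gamma)$ have rank one and belong to $\Gamma$. Such a function has shape $(G,\Gamma_1)$, and shapes pass to uniform limits. This proves (a)⇒(b).

Assume (b). Changing all signs if necessary, take $\sigma=1$. For $\lambda<1$ close to $1$, let $f_1$ be a fine mollification of $f(\lambda x)/\lambda$. It is smooth near $K$ and has shape $(G,\Gamma_1)$. For $g_0\in\operatorname{int}G$ and small $\theta>0$, put

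$$f_2=(1-\theta)f_1+\theta\left(g_0\cdot x+\theta x^{\rm T}P_*x/2\right).$$

On $K$, its gradient lies in $\operatorname{int}G$ and its Hessian lies in $\operatorname{int}\Gamma_1$. The same is true of every polynomial $p$ sufficiently close to $f_2$ in $C^2(K)$. Such $p$ can be taken arbitrarily close to $f$.

The powers $(\nu\cdot x)^m$, with $\nu$ in an open ball, span all polynomials. So Lemma 4 applies to $p$. For small $h$, the gradients of $F_h$ lie in $G$. This proves (c).

In the cases listed for convergence of $J$, we have

$$\int_K\kappa(D^2f_1)\,dx\le\lambda^{1-d}J(f).$$

For PWL $f$, this holds because $D^2f_1$ is the sum of the crease matrices times the rescaled and mollified surface measures. For the two special cones, $\kappa$ is the trace norm by the spectral theorem, and the inequality follows from convexity of that norm.

Also $\kappa(D^2f_2)\le\kappa(D^2f_1)+d'\theta^2$, and $\kappa$ is continuous near the compact set $D^2f_2(K)$. Lemma 4 and a diagonal choice give $\limsup J(F_j)\le J(f)$. Lower semicontinuity gives convergence. For $f\in L^1(K)$, the same argument without constraints gives approximation in $L^1$. □

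**Proof of Lemma 5.** Choose a polytope $P=\bigcap_r\{l_r\le0\}\subset\operatorname{int}K'$, with every $l_r<0$ on $K$. The creases of $F$ in $R^d$ lie on at most $3N$ hyperplanes $\{a_j=0\}$. Scale the affine functions $a_j$ so that $l_r+|a_j|<0$ on $K$ for all $r,j$. Consider

$$F+\lambda\sum_{r,j}\max(0,\ l_r+a_j,\ l_r-a_j).$$

Each added term is convex, vanishes on $K$, and has a positive crease on $\{a_j=0,\ l_r>0\}$. For large $\lambda$, every crease matrix outside $P$ is therefore positive semidefinite. The function is locally convex there and convex on $K'$. Hence it is convex on $R^d$. □

**Proof of Theorem 2.** Choose a slightly larger convex body $K'$ on which the hypotheses hold, with $K\subset\operatorname{int}K'$. Let $K'$ lie in the ball of radius $r$ about $0$. Cut off $f$ and expand it in a Fourier series. On $K'$ this gives

$$f=\text{const}+\sum_{k\in\mathbb Z^d\setminus0}g_k(\theta_k\cdot x),$$

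with sinusoids $g_k$, unit vectors $\theta_k$, and $a_k=\sup|g_k''|=O(|k|^{-3d-1})$. Thus $\sum a_k^{1/3}<\infty$. Terms with $a_k=0$ are omitted.

Put $\tilde g_k(t)=g_k(t)+a_kt^2/2$, so that $0\le\tilde g_k''\le2a_k$. For large $k_0$, the function

$$p=f-\sum_{|k|>k_0}\tilde g_k(\theta_k\cdot x)$$

has positive definite Hessian on $K'$. It is a finite sum of sinusoids plus a quadratic polynomial. Lemma 4, with $h=1/N$, approximates it within $O(N^{-2})$ by an enhanced sum that is convex on $K'$ and has $O(N)$ terms.

For $|k|>k_0$, interpolate $\tilde g_k$ on $\lceil Na_k^{1/3}\rceil$ equal intervals of $[-r,r]$. The interpolant is convex, has at most $Na_k^{1/3}$ hinges, and has error at most $r^2a_k^{1/3}N^{-2}$. The interpolants therefore sum to a convex hinge sum with $O(N)$ terms and total error $O(N^{-2})$. Add the two approximants, apply Lemma 5, and rescale $N$.

For the lower bound, restrict an enhanced sum with $N$ terms to a fixed segment in $K$. It has at most $2N$ breakpoints, so it is affine on a subsegment of length at least $c'/N$. The second difference of $f$ at the ends and midpoint of that subsegment is at least $c''N^{-2}$. It is also at most $4\|f-F\|$. □

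**Proof of Theorem 3.** Constants in $O(\cdot)$ may depend on $d$ and on the order of a derivative. Call a quantity *moderate* if it is at most $C_d\varepsilon^{-A'd}$ for an absolute constant $A'$. We work on the ball $K'$ of radius $2$.

*Step 1: a nonnegative weight.* Assume $f(0)=0$, and extend $f$ to a convex 1-Lipschitz function on $R^d$. Mollify at scale $\varepsilon$ and add $\varepsilon|x|^2/2$. The result $f_1$ is within $O(\varepsilon)$ of $f$ on $K'$ and satisfies $D^2f_1\ge\varepsilon I$. The $k$th derivatives of $D^2f_1$ are $O(\varepsilon^{-1-k})$.

Let $b_1,\dots,b_d$ be the columns of $(D^2f_1)^{1/2}$, so that $|b_j|=O(\varepsilon^{-1/2})$. On matrices $\ge\varepsilon I$, the $k$th derivative of the square root is $O(\varepsilon^{1/2-k})$ for $k\ge1$. By the chain rule, the $k$th derivatives of $b_j$ are $O(\varepsilon^{-3k})$.

Take a smooth compactly supported $\chi\ge0$ whose integer translates sum to $1$, and put

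$$w=\varepsilon^4\sum_{j=1}^d\sum_{\nu\in\mathbb Z^d}\chi(\varepsilon^{-2}b_j(x)-\nu)\,[\nu].$$

Then $w\ge0$ and $\mathcal Hw=D^2f_1+O(\varepsilon)$. Only vectors with $|\nu|=O(\varepsilon^{-3})$ occur, and the coefficients have $k$th derivatives $O(\varepsilon^{-5k})$.

*Step 2: Fourier truncation.* Multiply $f_1$ and these coefficients by a fixed cutoff equal to $1$ on $K'$ and supported in the ball of radius $3$. Truncate their $2\pi$-periodic Fourier series at frequency $\varepsilon^{-6}$. The errors in $C^2$ are $O(\varepsilon^k)$ for every $k$.

We obtain a trigonometric polynomial $p$, with ridge weight $\rho$, and a weight $w'$ with trigonometric polynomial coefficients. Each of $p-f$, $w'-w$ and $\mathcal H(w'-\rho)$ is $O(\varepsilon)$. Change the coefficients of $[e_i]$ and $[e_i+e_j]$ in $w'$ by trigonometric polynomials of size $O(\varepsilon)$ on $K'$, so that $\mathcal H(w'-\rho)=0$.

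Comparing Fourier coefficients now expresses $w'-\rho$ as a sum of moderately many weights $u(\xi\cdot x)\mathcal R$. Here $u$ is sine or cosine, and $\mathcal R$ is a relation with moderate coefficients. The vector $\xi$ and all vectors in $\mathcal R$ are integral and have length $O(\varepsilon^{-6})$.

*Step 3: reduction to finitely many relations.* For a coordinate vector $e$, consider the third differences

$$[\nu]-3[\nu+e]+3[\nu+2e]-[\nu+3e].$$

Using $O(|j|)$ translates of this relation, $[\nu+je]$ reduces to a combination of $[\nu]$, $[\nu+e]$ and $[\nu+2e]$. All coefficients are $O(1+j^2)$. Doing this in each of the $d$ coordinates reduces $\mathcal R$, at moderate total cost, to a relation among the vectors of $\{0,1,2\}^d$. Fix a basis for the latter relations.

Thus $w'-\rho$ is a combination, with moderate coefficients, of moderately many weights $u(\xi\cdot x)U_*\mathcal R_0$. Here $\mathcal R_0$ belongs to a finite list of relations in $\mathbb Z^2$ or $\mathbb Z^d$ that depends only on $d$. The matrix $U$ is integral with moderate norm, and $U_*[\nu]=[U\nu]$.

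*Step 4: exchanges.* For a positive integer $T$, put $\iota(\nu,t)=U\nu+tT\xi$. Use (5) for $\mathcal R_0$ at $y=U^{\rm T}x$ and $s=T\xi\cdot x$. Take for $\pi$ the quadratic Taylor polynomial of $u(\cdot/T)$ at $s$, and apply $\iota_*$. Since $s+p_a\cdot y=(\iota\xi_a)\cdot x$ and $|u'''|\le1$,

$$\Bigl\|u(\xi\cdot x)U_*\mathcal R_0-\sum_a\alpha_a\,u\bigl((\iota\xi_a)\cdot x/T\bigr)\,\iota_*E_a\Bigr\|\le C_d\Bigl(\frac{|U|}{T}\Bigr)^3(|U|+T|\xi|)^2 .$$

The right side is a moderate quantity divided by $T$. Each term of the sum is an exchange. For a moderate $T$, therefore, $w$ is within $O(\varepsilon)$ of $\rho$ plus moderately many exchanges.

*Step 5: realization.* All nodes and denominators are bounded in terms of $d$. Clear the denominators and use the construction of Lemma 3 with $\Lambda=\mathbb Z^d$. Treat degenerate exchanges as in the proof of Lemma 4.

The vectors, the integers $L$, and the bounds and Lipschitz constants of the profiles are all moderate. Hence $1/\omega$, and then $1/h$, can be chosen moderate. This gives an enhanced sum with moderately many terms that is within $\varepsilon$ of $p$ and realizes $w$ with defect $O(\varepsilon)$.

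Add the interpolants of the quadratic forms with Hessians $\sup|v_\ell-w_\ell|\,\Pi_\ell$. This changes the function by $O(\varepsilon)$. Since $w\ge0$, it makes the function convex on $K'$. Lemma 5 and a rescaling of $\varepsilon$ prove the upper bound.

*Step 6: the lower bound.* Choose $m\asymp\varepsilon^{-d/2}$ disjoint balls of radius $C\sqrt\varepsilon$ in $K$, with centers $x_i$. Add to $|x|^2/4$ a smooth bump on each ball, with value $\pm2\varepsilon$ at its center. For large $C$ and small $\varepsilon$, all $2^m$ resulting functions are convex and 1-Lipschitz.

If sums with $N$ terms approximate all of them within $\varepsilon$, then the numbers $F(x_i)-|x_i|^2/4$ take all $2^m$ sign patterns. We may assume $\gamma_j=\pm1$ in (1), which leaves $O(dN)$ real parameters. For each choice of the $\gamma_j$, at most $3Nm$ hyperplanes divide the parameter space into cells on which every $F(x_i)$ is linear. Within each cell, $m$ more hyperplanes determine the sign pattern.

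Counting the cells of these arrangements gives $2^m\le(2Nm)^{O(dN)}$. Hence $N\ge c_dm/\log m$, which is the stated bound. □
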